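# Trend Collinearity and the Cost of Computation in Dynamic Tensor Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic tensor recommender system models the response of each user–item–context cell as a sum of $r$ rank-one tensors, each multiplied by an unknown trend in time. For static tensors of order $d$, general polynomial-time methods need about $n^{d/2}$ random cells, where $n$ is the total number of subjects. We show that linearly independent trends remove this barrier, and we determine the price that remains.

Suppose that $N$ independently drawn cells are each observed at $m$ uniform random times. Assume that $r$ is fixed, the factors are bounded, the trends are Lipschitz, the errors are sub-Gaussian, and $N$ and $m$ are at most polynomial in $n$. Let $\lambda$ be the smallest eigenvalue of the Gram matrix of the normalized trends. When $\lambda$ is at least a constant multiple of $(\log n)^{-2}$, we construct a polynomial-time estimator with prediction risk at most a constant times

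$$\min\Big\{1,\ \frac nN+\frac{\log n}{m\lambda}\Big\}.$$

The order of the tensor and the distribution of the cells are arbitrary, and the factors need not be random, generic or well conditioned.

Under the sparse learning-parity-with-noise hypothesis, we prove a matching polynomial-time lower bound for every trend family. It holds for fixed $d\ge3$, equal mode sizes, Gaussian errors and $N\le n^{3d/(2d+2)-\epsilon}$. In that range, exhaustive least squares has risk $O(n\log n/N)$ for every $m$ and $\lambda$.

**Keywords:** Computational lower bound, Dynamic recommender systems, Longitudinal data, Minimax rate, Tensor completion

## 1 Introduction

Recommender systems predict the responses of user–item–context combinations from the small fraction that has been observed. In sales and subscription data, an observed combination usually comes with a history. Zhang, Bi, Tang and Qu (2020) proposed the dynamic tensor recommender system (DTRS) for such data. It is a canonical polyadic decomposition (CPD) whose weights are smooth functions of time. Their convergence rate for the factors takes the trends as given, and their algorithm is guaranteed only to reach a stationary point. This leaves open how well the full model can be learned by a feasible computation, and whether the histories make that task easier.

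The difficulty is well known for static tensors. Nearly linearly many random entries suffice statistically (Ghadermarzy et al., 2019). General polynomial-time methods use about $n^{d/2}$ uniformly sampled entries (e.g., Barak and Moitra, 2016; Liu and Moitra, 2020; Cai et al., 2022). Barak and Moitra related this barrier to the hardness of random parity equations.

Existing polynomial-time methods with nearly linear sample size use additional resources or structure. Some choose the entries adaptively (Krishnamurthy and Singh, 2013). Others prescribe dense slices or matched pairs of entries (Haselby et al., 2024; Luo et al., 2026), or use side information on the factors (Yu and Xi, 2020). Noiseless rank-one tensors can be completed by linear algebra (Singh et al., 2020; Stephan and Zhu, 2024; Gomez-Leos and López, 2024). Closest to our sampling scheme are the methods of Sørensen and De Lathauwer (2019) and Sofi and De Lathauwer (2025). They work with whole fibers, under algebraic conditions on the observation pattern and the factors. We know of no earlier polynomial-time guarantee for higher rank that uses linearly many noisy histories with arbitrary bounded signed factors and an arbitrary cell distribution.

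This article makes two contributions. Both concern a fixed number of Lipschitz trends, bounded factors, and $N$ independent records of $m$ uniform random times, with $N$ and $m$ at most polynomial in $n$.

First, we give a polynomial-time estimator with risk $O\{n/N+\log n/(m\lambda)\}$ under sub-Gaussian errors. Here $\lambda$ measures the linear independence of the trends, and we require $\lambda\gtrsim(\log n)^{-2}$. The trends, the factors and the cell distribution are all unknown, and the constant does not depend on the order of the tensor. For fixed independent trends, $O(n)$ records of length $O(\log n)$ therefore give any fixed accuracy.

Second, we show that this rate cannot be improved in polynomial time, assuming that sparse parity equations with noise are hard. The lower bound holds for fixed $d\ge3$, equal mode sizes, Gaussian errors and $N\le n^{3d/(2d+2)-\epsilon}$. It applies to each trend family separately, and it includes both the factor $\log n$ and the factor $1/\lambda$. In this range, and for fixed trends, uniformly consistent polynomial-time prediction is possible exactly when

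$$\text{the trends are linearly independent},\qquad N/n\to\infty,\qquad m/\log n\to\infty .$$

Once $N/(n\log n)\to\infty$, an estimator with unlimited computation needs neither the first condition nor the third.

Section 2 gives notation and background. Section 3 presents the estimator, and Section 4 states its properties and the lower bounds. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material that follows.

## 2 Notation and Background

Write $[q]=\{1,\dots,q\}$. A *cell* is an index $\omega=(i_1,\dots,i_d)\in[n_1]\times\cdots\times[n_d]$, where every $n_k\ge2$. Put $n=n_1+\dots+n_d$. Let $\mathbb U$ be the set of rank-one tensors

$$u(\omega)=p^1_{i_1}p^2_{i_2}\cdots p^d_{i_d},\qquad |p^k_i|\le1 .$$

Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and $\|\cdot\|_2$ is the Euclidean norm. The constants $c$ and $C$ may change from line to line.

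A *polynomial-time estimator* is a possibly randomized algorithm that reads the data to polynomially many bits. For any requested cell, it returns a piecewise polynomial curve in polynomial time.

The computational lower bound uses sparse learning parity with noise (LPN), also called noisy $d$-XOR. Draw $n$ independent uniform secret signs. A *planted* example consists of a uniform $d$-subset of $[n]$ and the product of its signs, flipped independently with probability $n^{-\delta}$. In a *null* example the label is an independent uniform sign.

**Hypothesis (H).** Fix $d\ge3$. For all constants $\delta\in(0,1)$ and $0<\alpha<(d/2-1)(1-\delta)$, every family of polynomial-size circuits has advantage $o(1)$ in distinguishing $\lceil n^{1+\alpha}\rceil$ planted examples from as many null examples.

Assumptions of this form go back to Alekhnovich (2003) and Applebaum et al. (2010). See Dao and Jain (2024) and Bangachev (2026) for discussion and algorithms. In the stated range, with high probability, every linear dependency among the equations is polynomially longer than the inverse noise rate. None of our upper bounds uses (H).

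## 3 The Proposed Method

### 3.1 General Methodology

The mean curve of cell $\omega$ is

$$f_\omega(t)=\sum_{j=1}^r h_j(t)\,u_j(\omega),\qquad u_j\in\mathbb U. \tag{1}$$

The subgroup term of the DTRS is also a function of time multiplied by a rank-one tensor, so we count it among the $r$ components. Record $a\in[N]$ consists of a cell $\omega_a$ drawn from a distribution $\Pi$, times $t_{a1},\dots,t_{am}$, and responses

$$y_{ai}=f_{\omega_a}(t_{ai})+\varepsilon_{ai}.$$

The risk of an estimator is

$$R(\hat f)=\mathrm E\sum_\omega\Pi(\omega)\,\|\hat f_\omega-f_\omega\|^2 .$$

The key quantity is

$$\lambda=\lambda_{\min}\big\{(\langle h_j,h_l\rangle)_{j,l\le r}\big\}.$$

If $\lambda>0$, there is a contrast in time that annihilates every trend except $h_j$. Applied to the histories, it produces a rank-one tensor. These contrasts are unknown and need not be identifiable, so we do not try to estimate them. Instead, we collect all contrasts on a grid under which the observed histories look like a rank-one tensor. Every such contrast can be predicted on most new cells, whether or not it corresponds to a true component. We then select at most $r$ of them that represent all the others with bounded coefficients, and reconstruct the curves from those.

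### 3.2 Parameter Estimation

The basic fit works in any real Hilbert space. Its input is a tolerance $\tau$ and $K$ pairs $(\omega_a,z_a)$. The $z_a$ lie in a known $M$-dimensional subspace and are meant to satisfy $\|z_a-f_{\omega_a}\|\le\tau$. Put $\rho=4\sqrt r\,\tau$. If $\rho>1$, or if a step below cannot be completed, the fit returns zero.

**(a) Dimension reduction.** Use semidefinite programming to find a symmetric operator $X$ on the $M$-dimensional subspace with

$$0\preceq X\preceq I,\qquad \operatorname{tr}X\le r,\qquad \langle z_a,(I-X)z_a\rangle\le2\tau^2\quad(a\le K). \tag{2}$$

Let $\mathbb V$ be spanned by the eigenvectors of $X$ with eigenvalue greater than $r/(r+1)$. Then $\dim\mathbb V\le r$. This relaxation comes from subspace approximation (Varadarajan et al., 2007).

**(b) Rank-one tests.** Take the points of a cubic grid of spacing $\tau/(2r^{3/2})$ that lie in the unit ball of $\mathbb V$. Every point of the ball is within $\tau/(2r)$ of one of them. For each grid point $w$, put $x_a=\langle w,z_a\rangle$. Write $\omega_a=(i_{a1},\dots,i_{ad})$, and seek bits $s^k_i$ and numbers $b^k_i\in[\log\rho,0]$ such that

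$$\begin{aligned}
\textstyle\sum_k s^k_{i_{ak}}&\equiv \mathbf 1\{x_a<0\}\pmod 2 &&\text{if }|x_a|>\rho,\\
\textstyle\sum_k b^k_{i_{ak}}&\le\log(|x_a|+\rho) &&\text{for all }a,\\
\textstyle\sum_k b^k_{i_{ak}}&\ge\log(|x_a|-\rho) &&\text{if }|x_a|>2\rho .
\end{aligned} \tag{3}$$

The first line is a linear system over $\mathbb F_2$, and the other two form a linear program. If both are feasible, *accept* $w$, and let $\hat u_w\in\mathbb U$ have factors $(-1)^{s^k_i}\exp(b^k_i)$. This is an interval version of the sign and logarithm linearization used in the rank-one papers cited in Section 1.

**(c) Choice of contrasts.** Choose linearly independent accepted points $w_1,\dots,w_{r'}$, with $r'\le r$, such that every accepted point is a linear combination of them with coefficients in $[-2,2]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). To find one, start from any basis of accepted points, and swap in a point whenever one of its coefficients exceeds 2 in absolute value.

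**(d) Reconstruction.** For any cell $\omega$, let $\tilde f_\omega$ be the unique vector in the span of the $w_l$ that satisfies $\langle w_l,\tilde f_\omega\rangle=\hat u_{w_l}(\omega)$ for all $l$.

### 3.3 Implementation

The full procedure uses the constants $L$, $\sigma$ and $A$ of Section 4, but not $\lambda$. Put $F=r(1+L)$. For an integer $J$, let $B^J_1,\dots,B^J_J$ be the orthonormal splines of degree zero on $J$ equal intervals, and define

$$Y^J_{al}=\frac1m\sum_{i=1}^m y_{ai}B^J_l(t_{ai}).$$

**Implementation Algorithm**

1. (Initialization) Form four groups of $K=\lfloor N/4\rfloor$ records, returning zero if $K=0$. Set $M=\lceil\min(\log n,\ m/\log n)\rceil$ and $z_a=\sum_lY^M_{al}B^M_l$. Set $\tau=C_0\sqrt{(\log n)/m}$, with $C_0$ from Lemma 4.
2. (Basic fits) Run steps (a)–(d) separately on each of the first three groups.
3. (Selection) For a cell $\omega$, take either member of the closest pair among the three fitted curves. Project it onto the ball of radius $r$, and call the result $\check f_\omega$.
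4. (Pooled refinement) On the fourth group, for each $l\le m$, regress $Y^m_{al}$ on $\check f_{\omega_a}$ by minimum-norm least squares. Truncate the prediction at $\pm\{(2F^2+\sigma^2)/m\}^{1/2}$. Use it as the coefficient of $B^m_l$ in $\hat f_\omega$.

The covariate in step 4 lies in the sum of the three spaces $\mathbb V$, so its dimension is at most $3r$.

The grid in (b) has at most $(Cr/\tau)^r$ points. Each swap in (c) at least doubles the volume of a basis of grid points, so there are $O\{r\log(r/\tau)\}$ swaps. A basic fit thus takes time $(Cr/\tau)^r$ times a fixed polynomial in $n,K,M,r$ and $\log(1/\tau)$. For fixed $r$, the whole algorithm takes time $m^{r/2}\,\mathrm{poly}(n,N,m)$.

## 4 Theoretical Properties

We begin with steps 2 and 3. Their guarantee does not depend on how the individual histories were smoothed.

**Theorem 1.** *Let $h_1,\dots,h_r$ be vectors of norm at most one in a real Hilbert space. Suppose that their Gram matrix has smallest eigenvalue at least $\lambda>0$, and let $f$ be as in (1). Let $(\omega_a,z_a)$, $a\le3K$, be independent and identically distributed, with $\omega_a\sim\Pi$ and with $z_a$ in a known finite-dimensional subspace. Suppose that $\mathrm P(\|z_a-f_{\omega_a}\|>\tau)\le\beta$, where $0<\tau\le1$. Then, for an absolute constant $C$,*

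$$R(\check f)\le C\Big\{\frac{r^5\tau^2}{\lambda}+\frac{r^3\log(2r)\,D}{K}+r^2K\beta\Big\},\qquad D=n+r^2+r\log(3r/\tau).$$

Thus, for fixed $r$ and well separated trends, most unobserved cells can be predicted about as accurately as an observed cell can be smoothed. To apply this to the model of Section 3.1, we use the following conditions.

- **(C1)** Each $u_j$ belongs to $\mathbb U$. Each $h_j$ is $L$-Lipschitz on $[0,1]$, where $L\ge1$, and $\|h_j\|=1$.
- **(C2)** The records are independent and identically distributed. The times are independent, uniform on $[0,1]$, and independent of the cell.
- **(C3)** Given the cell and the times, the error vector of a record satisfies $\mathrm E\exp(\mathbf x^\top\boldsymbol\varepsilon)\le\exp(\sigma^2\|\mathbf x\|_2^2/2)$ for all $\mathbf x\in\mathbb R^m$.
- **(C4)** $2\le N\le n^A$ and $m\le n^A$ for a constant $A\ge2$.

Condition (C1) implies $|f_\omega(t)|\le F$. It allows factors that vanish, change sign, or coincide across components. Condition (C2) places no restriction on $\Pi$. Condition (C3) allows intra-cluster correlation. For example, it covers centered Gaussian errors whose covariance has eigenvalues at most $\sigma^2$.

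**Theorem 2.** *Under (C1)–(C4), if $\lambda\ge4rL^2/(\log n)^2$, the estimator of Section 3.3 satisfies*

$$R(\hat f)\le C\min\Big\{1,\ \frac nN+\frac{\log n}{m\lambda}\Big\}.$$

*The constant depends only on $r,L,\sigma$ and $A$. The bound $R(\hat f)\le C$ holds for every $\lambda\ge0$.*

For any fixed linearly independent trends, the condition on $\lambda$ holds once $n$ is large. The next proposition gives the benchmark without computational constraints. Its proof uses standard arguments.

**Proposition 1.** *Assume (C1)–(C4).*

*(i) For any trends and independent Gaussian errors, every estimator has risk at least $\min(1,n/N)/8$ for some factors and some $\Pi$.*

*(ii) For every $m\ge1$ and $\lambda\ge0$, least squares over a suitable finite class has risk at most $C\{(n\log n)/N+N^{-2/3}\}$, where $C$ depends only on $r,L,\sigma$ and $A$.*

The term $N^{-2/3}$ is dominated when $N\le n^3$. In particular, the term $\log n/(m\lambda)$ in Theorem 2 is not forced by a lack of information. The following theorem shows that it is forced by computation. We interpret $1/0$ as $\infty$.

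**Theorem 3.** *Fix $d\ge3$, $r$, $L$, $A$, $\sigma>0$ and $0<\alpha<(d-2)/(2d+2)$, and assume (H). Let all modes have equal size, let $\Pi$ be uniform, and let the errors be independent $N(0,\sigma^2)$. Assume (C2), (C4) and $N\le n^{1+\alpha}$.*

*There is a constant $c>0$, depending only on the fixed quantities, with the following property. For every trend family satisfying (C1), which may vary with $n$ and be known to the estimator, every polynomial-time estimator satisfies*

$$\liminf_{n\to\infty}\ \sup_{u_1,\dots,u_r\in\mathbb U}\ \mathrm P\Big[\|\hat f_\omega-f_\omega\|^2\ge c\min\Big\{1,\frac{\log n}{m\lambda}\Big\}\Big]\ge\frac12, \tag{4}$$

*where $\omega$ is a new uniform cell. With $\lambda$ replaced by 1, (4) holds for every $0<\alpha<d/2-1$.*

The proof turns a near-dependence among the trends into hidden label noise. One component carries a pattern of signs. On a small sub-box, the other components combine to reverse that pattern almost exactly. The affected records are then too similar to the others to be singled out.

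**Corollary 1.** *Assume (H), and take the orders, mode sizes, errors and sample sizes of the first part of Theorem 3. Fix trends satisfying (C1). For all large $n$, the risk maximized over the factors and over $\Pi$ is at most*

$$C\min\{1,\ n/N+\log n/(m\lambda)\}$$

*for the proposed estimator. For each polynomial-time estimator and all large $n$, it is at least*

$$c\min\{1,\ n/N+\log n/(m\lambda)\}.$$

*The constants depend on the trends only through $r$ and $L$.*

This follows by combining Theorem 2, Proposition 1(i) and Theorem 3. It yields the consistency criterion stated in Section 1.

Theorem 1 also covers forecasting when the trends lie in a known basis, such as splines multiplied by seasonal indicators.

**Corollary 2.** *Let $\nu$ be a measure on times, which may include future times, and measure norms and risk in $L^2(\nu)$. Suppose that the trends have norm one, have $\lambda>0$, and lie in the span of $M$ known orthonormal functions. Take $N\ge3$ independent and identically distributed records, with basis matrices $\mathbf B_a$ and known working covariances $\boldsymbol\Sigma_a$.*

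*Suppose that $\mathbf B_a^\top\boldsymbol\Sigma_a^{-1}\mathbf B_a\succeq mI$ for some $m\ge1$. Suppose also that, given the cell and the design, $\boldsymbol\Sigma_a^{-1/2}\boldsymbol\varepsilon_a$ satisfies (C3) with $\sigma=1$. Apply steps 2 and 3 to the weighted least squares curves, with $\tau^2=C(M+\log N)/m$. Then*

$$R(\check f)\le C_r\Big\{\frac{n+\log m}{N}+\frac{M+\log N}{m\lambda}\Big\}.$$

## 5 Discussion

In the DTRS, time affects what can be computed as well as what can be modeled. Histories of logarithmic length let linearly independent trends separate a CPD into rank-one problems. Under (H) and in the range of Theorem 3, neither the logarithmic length nor the independence can be dropped.

The results also bear on the choice of contextual variables, a question raised by Zhang et al. (2020). The constant in Theorem 2 does not depend on $d$. For given $r$, $N$, $m$ and $\lambda$, adding a context with $n'$ levels only replaces $n$ by $n+n'$ in the risk bound and the running time.

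Several limitations remain. The running time is exponential in $r$, and the rank-one tests do not tolerate gross outliers. The output is a predictor and need not be a single rank-$r$ CPD. For general Lipschitz trends with $\lambda$ positive but of smaller order than $(\log n)^{-2}$, we have not matched the lower bound. The role of $\lambda$ beyond $N=n^{3d/(2d+2)}$ is also open. We have not studied the method numerically.

## Supplementary Material

### S.1 Proof of Theorem 1

Since $\|\check f_\omega-f_\omega\|\le2r$, the claim is immediate when $\tau^2>\lambda/(16r)$. Assume the contrary. As $\lambda\le1$, we then have $\rho\le1$ and $\tau\le\sqrt\lambda/2$.

**Lemma 1.** *If some $u\in\mathbb U$ satisfies $\max_a|u(\omega_a)-x_a|\le\rho$, then (3) is feasible. Whenever (3) is feasible, the resulting tensor satisfies $\max_a|\hat u(\omega_a)-x_a|\le4\rho$.*

*Proof.* If $|x_a|>\rho$, then $u(\omega_a)$ is nonzero and has the sign of $x_a$. So the sign bits of the factors of $u$ solve the first line of (3). Put $b^k_i=\log\max(|p^k_i|,\rho)$. All factors are at most one in absolute value, so

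$$|u(\omega)|\le\exp\Big(\sum_kb^k_{i_k}\Big)\le\max\{|u(\omega)|,\rho\}.$$

This gives the other two lines.

Now take any solution of (3). If $|x_a|>2\rho$, the error is at most $\rho$. If $\rho<|x_a|\le2\rho$, the signs agree and the error is at most $2\rho$. If $|x_a|\le\rho$, then $|\hat u(\omega_a)|\le2\rho$ and the error is at most $3\rho$. The remaining slack allows the logarithms in (3) to be rounded outward to rationals of polynomial length. ∎

Define a nonrandom class $\mathcal E$ of sets of cells, which depends on the true $u_j$. It contains two kinds of sets.

- The first kind is $\{\omega:|\hat u(\omega)-\sum_jc_ju_j(\omega)|>4\rho+2\tau\}$. Here $\hat u\in\mathbb U$ has no zero entry, and $\mathbf c\in(\tau/r)\mathbb Z^r\cap[-1,1]^r$.
- The second kind is $\{\omega:\sum_{j,l}G_{jl}u_j(\omega)u_l(\omega)>\rho^2\}$, where $G\in\mathbb R^{r\times r}$.

The VC dimension of $\mathcal E$ is at most $CD$. To see this, fix $\ell\ge n$ cells. There are at most $(3r/\tau)^r$ choices of $\mathbf c$ and $2^n$ choices of factor signs. Given these, membership of a cell in a set of the first kind depends on whether $\sum_kb^k_{i_k}$ lies in a fixed interval. An arrangement of $2\ell$ hyperplanes in $\mathbb R^n$ has at most $(C\ell/n)^n$ faces. Shattering therefore requires

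$$2^\ell\le(3r/\tau)^r(2C\ell/n)^n,$$

which forces $\ell\le CD$. Sets of the second kind are halfspaces in $r^2$ features, so they contribute $O(r^2)$.

**Lemma 2.** *Suppose that $\|z_a-f_{\omega_a}\|\le\tau$ for every record in a group. Then there are at most $r+1$ members of $\mathcal E$, none containing a sampled cell of that group, outside whose union*

$$\|\tilde f_\omega-f_\omega\|\le R_0:=41r^2\rho/\sqrt\lambda .$$

*Proof.* Let $\mathbb S$ be the span of the trends, and let $P$ be the projection onto $\mathbb V$.

*The subspace.* Compress the projection onto $\mathbb S$ to the known subspace containing the $z_a$. The result satisfies (2) with $\tau^2$ in place of $2\tau^2$, so step (a) succeeds. Since $I-X\succeq(I-P)/(r+1)$ on the known subspace,

$$\|(I-P)z_a\|\le\sqrt{2(r+1)}\,\tau\le2\sqrt r\,\tau. \tag{5}$$

*Accepted points.* Call a unit vector $\phi$ *pure* if $\omega\mapsto\langle\phi,f_\omega\rangle$ belongs to $\mathbb U$. Let $\phi$ be pure, and let $w$ be a grid point within $\tau/(2r)$ of $P\phi$. Then

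$$\langle w,z_a\rangle-\langle\phi,f_{\omega_a}\rangle=\langle w-P\phi,z_a\rangle-\langle\phi,(I-P)z_a\rangle+\langle\phi,z_a-f_{\omega_a}\rangle .$$

We have $\|z_a\|\le2r$, so this is at most $\tau+2\sqrt r\tau+\tau\le\rho$ in absolute value. By Lemma 1, $w$ is accepted.

*Exceptional sets.* For each selected $w_l$, round the vector $(\langle w_l,h_j\rangle)_j$ toward zero to a point $\mathbf c$ of the lattice above. Then $|\sum_jc_ju_j(\omega)-\langle w_l,f_\omega\rangle|\le\tau$ for every $\omega$. By Lemma 1, the set of the first kind defined by $\hat u_{w_l}$ and $\mathbf c$ contains no sampled cell.

The set $\{\omega:\|(I-P)f_\omega\|>\rho\}$ is of the second kind. By (5), it contains no sampled cell either. Outside these sets, since $3\tau\le\rho$,

$$|\hat u_{w_l}(\omega)-\langle w_l,f_\omega\rangle|\le5\rho\quad(l\le r'),\qquad\|(I-P)f_\omega\|\le\rho. \tag{6}$$

*The error.* Fix such a cell and put $e=\tilde f_\omega-Pf_\omega\in\mathbb V$. By (6), $|\langle w_l,e\rangle|\le5\rho$. By step (c), $|\langle w,e\rangle|\le10r\rho$ for every accepted $w$. Hence every pure $\phi$ satisfies

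$$|\langle\phi,e\rangle|=|\langle P\phi,e\rangle|\le10r\rho+\frac{\tau}{2r}\|e\|. \tag{7}$$

Let $h^*_1,\dots,h^*_r$ be the basis of $\mathbb S$ dual to the trends. The number $\|h_j^*\|^2$ is a diagonal entry of the inverse Gram matrix, and $\langle h_j^*,h_j\rangle=1$. Thus $1\le\|h^*_j\|\le\lambda^{-1/2}$. Because $\langle h_j^*,f_\omega\rangle=u_j(\omega)$, the vector $h^*_j/\|h^*_j\|$ is pure. Every unit vector orthogonal to $\mathbb S$ is pure as well.

Write $e=\sum_j\langle h^*_j,e\rangle h_j+e^\perp$ with $e^\perp\perp\mathbb S$, and apply (7) to each term. This gives

$$\|e\|\le\frac{2r}{\sqrt\lambda}\Big(10r\rho+\frac\tau{2r}\|e\|\Big)\le\frac{20r^2\rho}{\sqrt\lambda}+\frac12\|e\| .$$

So $\|e\|\le40r^2\rho/\sqrt\lambda$, and the second bound in (6) completes the proof. ∎

The next lemma adapts the majority-of-three argument of Aden-Ali et al. (2024). We use the $\epsilon$-net theorem (Blumer et al., 1989) in the following integrated form. For a class of VC dimension $O(D)$ and $\ell\ge0$ independent points from any distribution, the expected supremum of the masses of members that contain none of the points is at most $CD\log(2+\ell/D)/(\ell+1)$.

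**Lemma 3.** *Let $\mathbb B$ be a random set of cells determined by $K$ independent records. Suppose that it is always covered by at most $r+1$ members of $\mathcal E$ that contain no sampled cell. Put $\psi(\omega)=\mathrm P(\omega\in\mathbb B)$. Then*

$$\sum_\omega\Pi(\omega)\psi(\omega)^2\le Cr\log(2r)\,D/K .$$

*Proof.* Fix $t\in(0,1)$. Put $\mathbb A=\{\psi>t\}$ and $p=\Pi(\mathbb A)$, and suppose that $p>0$. The number $\ell$ of sampled cells in $\mathbb A$ has the $\mathrm{Bin}(K,p)$ distribution. Given $\ell$, apply the $\epsilon$-net theorem to $\Pi(\cdot\mid\mathbb A)$. We obtain

$$tp\le\mathrm E\,\Pi(\mathbb B\cap\mathbb A)\le CrD\ \mathrm E\,\frac{p\log(2+\ell/D)}{\ell+1}\le\frac{CrD}{K+1}\log\Big\{2+\frac{(K+1)p}D\Big\}.$$

The last step uses $\binom K\ell/(\ell+1)=\binom{K+1}{\ell+1}/(K+1)$ and Jensen's inequality.

Thus $x=(K+1)p/D$ satisfies $x\le(Cr/t)\log(2+x)$, which gives $x\le C(r/t)\log(2r/t)$. Substitute this bound in $\sum_\omega\Pi(\omega)\psi(\omega)^2=\int_0^12t\,\Pi(\psi>t)\,dt$. ∎

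To finish the proof of Theorem 1, define a set $\mathbb B$ for each group. If all records in the group are $\tau$-accurate, let $\mathbb B=\{\omega:\|\tilde f_\omega-f_\omega\|>R_0\}$. Otherwise let $\mathbb B$ be empty. The three sets are independent. By Lemmas 2 and 3, a new cell lies in at least two of them with probability at most $Cr\log(2r)D/K$. Some record is inaccurate with probability at most $3K\beta$.

Outside these events, two of the three fits are within $R_0$ of $f_\omega$. The closest pair is then at distance at most $2R_0$ and includes one of those two. So the selected curve has error at most $3R_0$, and projection onto the ball does not increase it. The error is always at most $2r$. Since $R_0^2\le Cr^5\tau^2/\lambda$, the theorem follows. ∎

### S.2 Proofs of Theorem 2 and Corollary 2

In the proof of Theorem 2, constants may depend on $r,L,\sigma$ and $A$. Truncation gives $\|\hat f_\omega\|^2\le2F^2+\sigma^2$, so $R(\hat f)\le C$ always. We may therefore assume that $N\ge\max(n,4)$ and that $m\lambda\ge C_1\log n$ for a large constant $C_1$. Together with the condition on $\lambda$, this gives $\tau\le1$ and

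$$2L\sqrt{r/\lambda}\le M\le2\min(\log n,\ m/\log n). \tag{8}$$

Let $Q_J$ be the projection onto the span of the $B^J_l$. Every $L$-Lipschitz function $h$ satisfies $\|h-Q_Jh\|\le L/J$.

**Lemma 4.** *There is $C_0=C_0(r,L,\sigma,A)$ such that, under (8),*

$$\mathrm P\big\{\|z_a-Q_Mf_{\omega_a}\|>C_0\sqrt{(\log n)/m}\big\}\le n^{-2A}.$$

*Proof.* Condition on the cell, and fix a unit vector $\phi$ in the range of $Q_M$. Then $\phi^2\le M$ pointwise, and $\langle\phi,z_a\rangle=m^{-1}\sum_iy_{ai}\phi(t_{ai})$. By Bernstein's inequality, with probability at least $1-3e^{-x}$,

$$\Big|\frac1m\sum_if_{\omega_a}(t_{ai})\phi(t_{ai})-\langle f_{\omega_a},\phi\rangle\Big|\le CF\Big(\sqrt{\frac xm}+\frac{\sqrt M\,x}m\Big),\qquad\frac1m\sum_i\phi(t_{ai})^2\le2+\frac{CMx}m .$$

Given such times, (C3) shows that, with probability at least $1-2e^{-x}$,

$$\Big|\frac1m\sum_i\varepsilon_{ai}\phi(t_{ai})\Big|\le\sigma\sqrt{2x/m}\,(2+CMx/m)^{1/2}.$$

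Take $x=(M+1)\log5+2A\log n$. By (8), $x\le C\log n$ and $Mx/m\le C$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^M$, proves the lemma. ∎

For $g=\sum_jc_jh_j$, the first inequality in (8) gives

$$\|g-Q_Mg\|\le\sqrt r\,\|\mathbf c\|_2\,L/M\le\sqrt{r/\lambda}\,(L/M)\|g\|\le\|g\|/2 .$$

This has two consequences. First, the Gram matrix of the $Q_Mh_j$ has smallest eigenvalue at least $\lambda/4$. Second, there is a linear map $T$ of norm at most 2 with $TQ_Mh_j=h_j$ for all $j$. It is obtained by projecting onto $Q_M\mathbb S$ and inverting $Q_M$ there.

Apply Theorem 1 to the trends $Q_Mh_j$ with $\beta=n^{-2A}$. By (C4), $D\le Cn$ and $K\beta\le1/N$. Hence, for a new cell $\omega\sim\Pi$,

$$\mathrm E\|\check f_\omega-Q_Mf_\omega\|^2\le C\{n/N+\log n/(m\lambda)\}. \tag{9}$$

For step 4 we use Theorem 1 of Mourtada et al. (2021). It concerns $K$ independent copies of a pair $(\mathbf x,Y)\in\mathbb R^p\times\mathbb R$ with $\mathrm E(Y^2\mid\mathbf x)\le b^2$. It states that the expected squared prediction error of minimum-norm least squares, truncated at $\pm b$, exceeds that of the best linear function by at most $8b^2p/(K+1)$.

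Condition on the first three groups. Given $\omega_a$, the variable $Y^m_{al}$ has mean $\langle f_{\omega_a},B^m_l\rangle$, whose square is at most $F^2/m$. Its conditional variance is at most $(F^2+\sigma^2)/m$. So the cited result applies with $p\le3r$ and $b^2=(2F^2+\sigma^2)/m$.

Compare with the linear function $x\mapsto\langle Tx,B^m_l\rangle$. The conditional variance of $Y^m_{al}$ given the cell appears in both prediction errors and cancels. Summing over $l\le m$ gives

$$\mathrm E\|\hat f_\omega-Q_mf_\omega\|^2\le\mathrm E\|T\check f_\omega-f_\omega\|^2+24r(2F^2+\sigma^2)/K .$$

Finally, $T\check f_\omega-f_\omega=T(\check f_\omega-Q_Mf_\omega)$ and $\|f_\omega-Q_mf_\omega\|\le rL/m$. With (9), this proves Theorem 2. ∎

For Corollary 2, the error in the weighted least squares coefficients is sub-Gaussian with variance parameter $1/m$. A $1/2$-net shows that its norm exceeds $\tau$ with probability at most $N^{-2}$. If $\tau\le1$, apply Theorem 1 with $K=\lfloor N/3\rfloor$. If $\tau>1$, the claim follows from $R(\check f)\le4r^2$. ∎

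### S.3 Proof of Proposition 1

(i) Consider the $J=n-d\ge n/2$ cells that differ from $(1,\dots,1)$ in exactly one coordinate. Give each of them mass $p=1/\max(J,N)$, and give the remaining mass to $(1,\dots,1)$. Let $u_2=\dots=u_r=0$. In $u_1$, set $p^k_1=1$ and let the other factors be independent uniform signs.

Each of the $J$ cells is unobserved with probability $(1-p)^N\ge1/4$. In that case its sign is independent of the data, so the expected loss there is at least one. The Bayes risk is therefore at least $Jp/4\ge\min(1,n/N)/8$.

(ii) Use only the first observation of each record. Round the factors to multiples of $1/(dN)$. Take an $N^{-1/3}$-net, in the supremum norm, of the $L$-Lipschitz functions bounded by $1+L$. This gives a class $\mathcal F$ of functions bounded by $F$, with $\log|\mathcal F|\le C(n\log n+N^{1/3})$. It contains some $g_0$ within $CN^{-1/3}$ of $f$ in the supremum norm.

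For $g\in\mathcal F$, write $\Lambda(g)=\sum_\omega\Pi(\omega)\|g_\omega-f_\omega\|^2$. Let $Z_a(g)=(y-g)^2-(y-f)^2$, evaluated at the first observation of record $a$. With $\mu=1/(4\sigma^2+4F^2)$, condition (C3) gives

$$\mathrm E\,e^{-\mu Z_a(g)}\le\mathrm E\,e^{-\mu(g-f)^2/2}\le e^{-\mu\Lambda(g)/4}.$$

Let $\hat g$ minimize $\sum_aZ_a(g)$ over $\mathcal F$. By Jensen's inequality,

$$\mathrm E\Big\{\mu N\Lambda(\hat g)/4-\mu\sum_aZ_a(\hat g)\Big\}\le\log|\mathcal F| .$$

Since $\mathrm E\sum_aZ_a(\hat g)\le N\Lambda(g_0)\le CN^{1/3}$, the claim follows. ∎

### S.4 Proof of Theorem 3

Let $q=n/d$. The proof has two ingredients. The first represents rare independent errors by a random box. It is related in spirit to Bloom filters, and to the low-rank compression of sparse errors by Jain et al. (2021). The second converts binary labels into Gaussian records. Conversions of this general kind appear in Ma and Wu (2015) and Bresler and Harbuzova (2026).

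**Lemma 5.** *Let $\mathbb G=\mathbb G_1\times\dots\times\mathbb G_d$, where the $\mathbb G_k$ are independent uniform $s$-subsets of $[q]$. Put $\eta=(s/q)^d$. Let $\omega_1,\dots,\omega_N$ be independent uniform cells, independent of $\mathbb G$. Suppose that*

$$s\to\infty,\qquad(N\eta)^2/s\to0,\qquad N\eta^2\to0,\qquad Nq^{-d/2}\to0 .$$

*Then the total variation distance between the following two laws of $(\omega_a,v_a)_{a\le N}$ tends to zero. In the first, $v_a=\mathbf 1_{\mathbb G}(\omega_a)$. In the second, the $v_a$ are independent Bernoulli$(\eta)$ variables, independent of the cells.*

*Proof.* Under both laws the flags $v_a$ are independent Bernoulli$(\eta)$ variables. Under the first, they are also independent of $\mathbb G$. Choose $J_0\to\infty$ with $N\eta=o(J_0)$ and $J_0^2=o(s)$. Condition on the flags. By Markov's inequality, we may assume that $J=\sum_av_a\le J_0$.

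Under either law, with probability at least $1-dJ_0^2/s$, no two flagged cells share a coordinate. Given this event, symmetry makes the flagged cells uniform over all such tuples under both laws. Condition on these cells too.

Under the second law, the remaining $N-J$ cells are uniform. Under the first, each $\mathbb G_k$ is now a uniform $s$-subset containing $J$ prescribed elements, and the remaining cells are uniform outside $\mathbb G$. Let $\mathbb G'$ be a conditionally independent copy of $\mathbb G$, and put $\zeta=|\mathbb G\cap\mathbb G'|/q^d\le\eta$. The chi-square divergence between the two conditional laws satisfies

$$1+\chi^2=\mathrm E\Big\{\frac{1-2\eta+\zeta}{(1-\eta)^2}\Big\}^{N-J}\le\mathrm E\,e^{4N\zeta},$$

where we used $\eta\le1/2$.

The variable $|\mathbb G_k\cap\mathbb G'_k|-J$ is hypergeometric with mean $(s-J)^2/(q-J)\le s^2/q$. The Chernoff bound remains valid for sampling without replacement (Hoeffding, 1963). It shows that this variable exceeds $x=8s^2/q+J_0$ with probability at most $e^{-x}$. Therefore

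$$\mathrm E\,e^{4N\zeta}\le\exp\big[4N\{(J_0+x)/q\}^d\big]+d\,e^{4N\eta-J_0}.$$

The first exponent is at most $CN(\eta^2+q^{-d/2})$, which tends to zero. The second term also tends to zero. Hence $\chi^2\to0$, uniformly over the conditioning. ∎

**Parameters.** The inequality $\alpha<(d-2)/(2d+2)$ is equivalent to the existence of $\kappa$ with

$$\frac{d(1+2\alpha)}{2d-1}<\kappa<1-\frac{2\alpha}{d-2}. \tag{10}$$

Fix such a $\kappa$. Choose $0<\epsilon<\kappa$ so that $\delta=\kappa+\epsilon$ is still below the right side of (10). Then choose $\alpha'$ with $\alpha<\alpha'<(d/2-1)(1-\delta)$.

Put $s=\lceil qn^{-\kappa/d}\rceil$, so that $n^{-\kappa}\le\eta=\{1+o(1)\}n^{-\kappa}$. The left inequality in (10) gives $(N\eta)^2/s\to0$ and $N\eta^2\to0$. Also $1+\alpha<3/2\le d/2$. So Lemma 5 applies.

Take an eigenvector $\boldsymbol\gamma$ of the Gram matrix with eigenvalue $\lambda$. After rescaling and relabeling, $\gamma_1=1$ and $|\gamma_j|\le1$ for all $j$. Put

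$$g=\sum_j\gamma_jh_j,\qquad\theta^2=c_0\min\{1,\ \log n/(m\lambda)\},$$

where the constant $c_0\le1/4$ is chosen below. Then $\|g\|^2\le r\lambda$ and $|g|\le F$.

**The hard tensors.** For a rank-one sign tensor $\xi$ and a box $\mathbb G$, set

$$u_1=\theta\xi,\qquad u_j=2\theta\gamma_j\,\xi\,\mathbf 1_{\mathbb G}\quad(j\ge2).$$

These tensors belong to $\mathbb U$, and

$$f_\omega=\theta\,\xi(\omega)\,\{h_1+2\cdot\mathbf 1_{\mathbb G}(\omega)\,(g-h_1)\}. \tag{11}$$

**The input.** Take $\lceil n^{1+\alpha'}\rceil$ examples from the problem in (H), and split the $n$ variables into $d$ blocks of size $q$. Keep the examples that have one variable in each block. Each example is kept with probability at least $d!/d^d$, so at least $N+1$ remain with probability tending to one. Call the first of these $(\omega_a,b_a)$, for $0\le a\le N$.

The cells are independent and uniform. In the planted case, the secret defines a rank-one sign tensor $\xi$, and $b_a$ equals $\xi(\omega_a)$ flipped with probability $\eta_0=n^{-\delta}$. We condition on the secret.

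**An auxiliary experiment.** Draw $m$ uniform times, and write $\mathbf g$ and $\mathbf h_1$ for the vectors of values of $g$ and $h_1$ at these times. Independently draw $v\sim\mathrm{Bernoulli}(\eta)$ and $\boldsymbol\varepsilon\sim N(0,\sigma^2I)$, and put

$$\mathbf x=-2\theta v\,\mathbf g+\boldsymbol\varepsilon .$$

Let $\ell$ be the log likelihood ratio of $v=1$ to $v=0$, given the times and $\mathbf x$. The posterior probability of $v=1$ is

$$\pi=\frac{\eta e^\ell}{1-\eta+\eta e^\ell}.$$

We claim that, for large $n$,

$$\mathrm P(\eta_0\le\pi\le1/2)\ge1-3n^{-d}. \tag{12}$$

Since $g^2/F^2\in[0,1]$, a Chernoff bound gives $\|\mathbf g\|_2^2\le2mr\lambda+dF^2\log n$ with probability at least $1-n^{-d}$. On this event,

$$\Delta^2:=\frac{4\theta^2\|\mathbf g\|_2^2}{\sigma^2}\le\frac{4c_0(2r+dF^2)}{\sigma^2}\log n\le\frac{\epsilon^2}{8d}\log n,$$

provided that $c_0$ is small enough. Given the times and $v$, the variable $\ell$ is normal with mean $\pm\Delta^2/2$ and variance $\Delta^2$. Hence $|\ell|\le\epsilon\log n$ except with probability $2n^{-d}$. This implies $\eta n^{-\epsilon}\le\pi\le\eta n^\epsilon$, which proves (12).

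**The reduction.** For each $a=1,\dots,N$, do the following.

1. Draw the times and $\mathbf x$ from their marginal law in the auxiliary experiment, and compute $\pi$. Stop and declare "null" if $\pi\notin[\eta_0,1/2]$.
2. Flip $b_a$ with probability $(\pi-\eta_0)/(1-2\eta_0)$, obtaining $b'_a$.
3. Output the cell $\omega_a$, the times, and the responses $\mathbf y_a=b'_a(\theta\mathbf h_1+\mathbf x)$.

In the planted case, define $v_a\in\{0,1\}$ by $b'_a=\xi(\omega_a)(1-2v_a)$. Given the cell, the times and $\mathbf x$, the two independent flips give

$$\mathrm P(v_a=1)=\eta_0+(1-2\eta_0)\frac{\pi-\eta_0}{1-2\eta_0}=\pi .$$

By (12), up to total variation $3Nn^{-d}=o(1)$, the triples (times, $\mathbf x$, $v_a$) are therefore independent copies of the auxiliary experiment, independent of the cells. In that experiment,

$$\begin{aligned}
\mathbf y_a&=\theta\xi(\omega_a)(1-2v_a)(\mathbf h_1-2v_a\mathbf g)+b'_a\boldsymbol\varepsilon\\
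&=\theta\xi(\omega_a)\{\mathbf h_1+2v_a(\mathbf g-\mathbf h_1)\}+b'_a\boldsymbol\varepsilon .
\end{aligned} \tag{13}$$

By symmetry, $b'_a\boldsymbol\varepsilon$ is $N(0,\sigma^2I)$ and independent of the cell, the flag and the times. Now compare (13) with (11) and apply Lemma 5. Up to total variation $o(1)$, the reduction produces a sample from model (11) with a uniform random box.

**The test.** Run the estimator on the $N$ simulated records. Declare "planted" if $b_0\langle\hat f_{\omega_0},h_1\rangle>0$. In the null case, $b_0$ is an independent uniform sign, so this happens with probability at most $1/2$.

Suppose that (4) fails with $c=c_0/4$. Then there is $\iota>0$ such that, for infinitely many $n$ and all factors,

$$\mathrm P(\|\hat f_\omega-f_\omega\|<\theta/2)\ge1/2+\iota .$$

In model (11), with probability $1-o(1)$, we have $\omega_0\notin\mathbb G$ and $b_0=\xi(\omega_0)$. Then $f_{\omega_0}=\theta b_0h_1$, and an error below $\theta/2$ gives $b_0\langle\hat f_{\omega_0},h_1\rangle>\theta/2$. So in the planted case the test declares "planted" with probability at least $1/2+\iota-o(1)$.

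The test can be implemented by polynomial-size circuits. The Lipschitz trends, $\boldsymbol\gamma$ and $\theta$ can be tabulated to accuracy $n^{-A'}$ for any constant $A'$. Since $\sigma>0$ and $Nm\le n^{2A}$, a large $A'$ changes the Gaussian laws by $o(1)$ in total variation. The random draws can be made to any polynomial number of bits, and the final comparison has margin $\theta/2\ge n^{-O(1)}$. This contradicts (H) and proves (4).

For the last assertion of the theorem, take $\boldsymbol\gamma=(1,0,\dots,0)$ and replace $\lambda$ by 1 throughout. Then $g=h_1$, and the mean in (13) does not depend on $v_a$. Lemma 5 and the left inequality in (10) are no longer needed. Any $0<\kappa<1-2\alpha/(d-2)$ can be used, and such a $\kappa$ exists whenever $\alpha<d/2-1$. ∎
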